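# Convex systems having a binary solution: nearly tight oracle bounds for polynomial algorithms under the LWE assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves lower bounds on the number of oracle calls that a polynomial algorithm needs for a convex problem in $n$ variables having a binary solution. Assume that learning with errors (LWE) in dimension $k$, with modulus $2^{\lceil k^\alpha\rceil}$ and polynomially bounded noise, is hard for every $\alpha\in(0,1)$. Then, for every $\varepsilon>0$, no polynomial algorithm succeeds with $O(n^{2-\varepsilon})$ separation or first-order calls, or with $O(n^{3-\varepsilon})$ function values. The exponents 2 and 3 match the upper bounds given by Jiang's algorithm. Without a time limit, $O(n\log n)$ calls and $O(n^2\log n)$ values suffice.

## 1 Introduction

This paper determines, under a hardness assumption for lattices, the exponent of the number of oracle calls that a polynomial algorithm needs to solve a convex problem having a binary solution.

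Chubanov [3] showed that, for an explicit system $Ax=b,\ \mathbf 0\le x\le\mathbf 1$, strongly polynomial time suffices to produce a solution or to rule out binary ones. The same alternative makes sense for any convex set which is accessed, as in the relaxation method, through violated inequalities. In this generality it is solved by the methods of Grötschel, Lovász and Schrijver [6], which use lattice basis reduction. The best bounds we know are due to Jiang [8]: $O(n\log n)$ calls with exponentially many operations, and $O(n^2\log\log n/\log n)$ calls with polynomially many.

Since Chubanov's algorithm uses no lattices, one may hope that a geometric method closes this gap. We show that any such method would itself solve a lattice problem.

| Oracle | Calls sufficient without a time limit | Calls sufficient with polynomially many operations | Impossible in polynomial time, under LWE |
|---|---|---|---|
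| separation | $O(n\log n)$ | $O(n^2\log\log n/\log n)$ | $O(n^{2-\varepsilon})$ |
| first-order | $O(n\log n)$ | $O(n^2\log\log n/\log n)$ | $O(n^{2-\varepsilon})$ |
| function values | $O(n^2\log n)$ | $O(n^3\log\log n/\log n)$ | $O(n^{3-\varepsilon})$ |

The last column is our result; the other two follow from [8]. The last two rows concern Lipschitz convex functions with a sharp binary minimizer, evaluated to any precision the algorithm asks for. The lower bounds hold for randomized algorithms. They come from an unconditional reduction (Theorem 5.1) combined with the assumption stated in the abstract. Some assumption is unavoidable, because a fast algorithm for shortest lattice vectors would make Jiang's first bound efficient.

The reduction rests on a substitution of variables. A point of $\mathbb R^k$ with $\ell$ bits per coordinate can be written with $k\ell$ binary variables. We use only $O(k\log k)$ of them and a random affine map. The point then almost never has a binary preimage, but under LWE a polynomial algorithm must behave as if it had one. Lower bounds for continuous problems at accuracy $2^{-\ell}$ thus become lower bounds for problems having a binary solution. To apply this to function values, we prove that locating a minimizer to $\ell$ bits takes $\Omega(k^2\ell/\log k)$ values.

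Several ingredients have predecessors. The pseudorandomness of subset sums is due to Impagliazzo and Naor [7], and the knapsack form of LWE is treated by Micciancio and Mol [13]. Blum [2] used pseudorandomness to obtain lower bounds for efficient online learners. Del Pia [5] recently applied LWE to 0,1-programs of Chvátal rank one. Nested hard functions go back to Nemirovski and Yudin [14]. Nearly quadratic bounds at inverse polynomial accuracy were proved by Kerger [10] for function values and by Vempala [17] for membership oracles. From that work we take the idea of a maximum of many linear forms, each of which has to be learned. For oracles with one-bit answers see [1].

Section 2 defines the tasks and derives the upper bounds. Section 3 describes the substitution and treats separation oracles. Section 4 constructs the hard functions. Section 5 states the main theorem and its consequences.

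## 2 Systems given by oracles

We write $\|\cdot\|$ for the Euclidean norm, $B(c,\rho)$ for a closed ball, and $\log$ for the binary logarithm.

### 2.1 Tasks

A separation oracle for a convex set $K\subseteq\mathbb R^n$ receives a rational point $z$. It either confirms that $z\in K$ or returns a rational row vector $h\ne0$ with $hx<hz$ for all $x\in K$. The first task is the following.

**(S)** Given a separation oracle for $K$, either find a point of $K$ or decide that $K\cap\{0,1\}^n=\emptyset$.

Let $\mathcal F_n$ be the class of convex 1-Lipschitz functions $f$ on $[0,1]^n$ for which there is $x^*\in\{0,1\}^n$ with $|f(x^*)|\le1$ and

$$f(x)\ge f(x^*)+2^{-n}\|x-x^*\|\quad\text{for all }x\in[0,1]^n. \tag{2.1}$$

A query consists of a rational point $z\in[0,1]^n$ and a precision $p$ written in unary. A value oracle returns $f(z)$ with error at most $2^{-p}$. A first-order oracle also returns a row vector $h$ with

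$$f(x)\ge f(z)+h(x-z)-2^{-p}\quad\text{for all }x\in[0,1]^n.$$

The answers have size polynomial in $n+p$. This gives two more tasks.

**(F)** Given a first-order oracle for $f\in\mathcal F_n$, find $x^*$.

**(V)** Given a value oracle for $f\in\mathcal F_n$, find $x^*$.

An algorithm is a probabilistic Turing machine. It solves a task if it succeeds with probability at least $2/3$, whichever admissible answers it receives. It is polynomial if its running time is polynomial in $n$ and, for (S), in the size of the answers. Thus our lower bound for (S) covers strongly polynomial algorithms.

### 2.2 Upper bounds

Jiang [8] proved the following. Let $K^*$ be a nonempty integral polytope in a box of radius $R$, given by a separation oracle. Then an integer point of $K^*$ can be found with $O(n\log(\gamma nR))$ oracle calls, polynomially many arithmetic operations, and polynomially many calls to a $\gamma$-approximation algorithm for the shortest vector problem.

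To solve (S), apply this to $K^*=\operatorname{conv}(K\cap\{0,1\}^n)$. Every answer for $K$ is admissible for $K^*$ until a point of $K$ is met. If no such point is met within the stated bounds, report that $K^*$ is empty. The factors $\gamma=1$ and $\gamma=2^{O(n\log\log n/\log n)}$ give the upper bounds in the first row of the table. As in [8], these bounds count arithmetic operations. The other rows follow from the next proposition, whose randomized differences are those of Lee, Sidford and Vempala [12].

**Proposition 2.1** *If (S) is solvable with $Q$ calls, $1\le Q\le2^n$, then (F) is solvable with $O(Q)$ calls and (V) with $O(nQ)$ calls, with polynomial overhead.*

**Proof.** Run the algorithm for (S) with $K=\{x^*\}$, within its limits on time and calls. Answer a query outside the cube by a violated bound. For every other query $z$, and for the output, record a nearest binary point. Once $\|z-x^*\|_\infty<1/2$, the point $x^*$ has been recorded and later answers do not matter. Otherwise $f(x^*)-f(z)\le-2^{-n-1}$ by (2.1), and we need $h$ with $h(x^*-z)<0$. A first-order call with $p=n+2$ provides it.

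For (V), assume by symmetry that $z\le\frac12\mathbf 1$. Let $W=2^{3n}$ and $z'=z+W^{-2}\zeta$, where $\zeta$ is uniform in $\{1,\dots,W\}^n$. Let $h$ consist of the forward difference quotients at $z'$ with step $W^{-2}$, computed from values with error at most $W^{-3}$.

Let $g$ be a subgradient at $z'$. Its component $g_i$ lies between the exact backward and forward quotients. As $\zeta_i$ runs from 1 to $W$, the gaps between these quotients telescope to at most 2. Hence the expectation of $\|h-g\|_1$ is at most $4n/W$. Moreover,

$$h(x^*-z)\le f(x^*)-f(z)+2\|z'-z\|+\|h-g\|_1 .$$

By Markov's inequality this is negative except with probability $O(n4^{-n})$.

So $x^*$ is recorded with probability at least $2/3-o(1)$. Run the procedure twice, evaluate all recorded points with $p=n+2$, and return the best. ∎

### 2.3 Learning with errors

Let $q=2^\ell$. An instance of $\mathrm{LWE}(k,\ell)$ consists of a uniform matrix $A\in\mathbb Z_q^{2k\times k}$ and a vector $b\in\mathbb Z_q^{2k}$. In the *uniform case*, $b$ is uniform and independent of $A$. In the *planted case*, $b=A\xi+e \bmod q$. Here $\xi$ is uniform, and the components of $e$ are independent centered Gaussians of variance $k$, rounded to integers. Note that $\|e\|_\infty\le k$ with probability $1-o(1)$. An algorithm solves $\mathrm{LWE}(k,\ell)$ if its acceptance probabilities in the two cases differ by at least $1/2$.

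**Assumption $H(\alpha)$, $0<\alpha<1$.** *No polynomial algorithm solves $\mathrm{LWE}(k,\lceil k^\alpha\rceil)$ for all sufficiently large $k$.*

This is the LWE assumption of Regev [16] with a subexponential ratio of modulus to noise. It is stronger than the version with a polynomial ratio. If it fails, the length of a shortest vector of every $k$-dimensional lattice can be approximated within $2^{O(k^\alpha)}$ in quantum polynomial time [15, 16].

## 3 Substitution of binary variables

From now on $k$ is sufficiently large, and

$$14\log k\le\ell\le k,\qquad q=2^\ell,\qquad d=\lceil\log(8k^2)\rceil,\qquad n=3kd. \tag{3.1}$$

### 3.1 Substitutions and tests

Split $x\in\mathbb R^n$ into $3k$ blocks of length $d$. To a block $(x_1,\dots,x_d)$ assign the number $\sum_i2^{i-1}x_i-2^{d-1}$. The first $2k$ numbers form a vector $e(x)$, and the other $k$ form a vector $u(x)$. Every integer of absolute value less than $4k^2$ is assigned to some binary block.

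A *substitution* is an affine map $M:\mathbb R^n\to\mathbb R^k$ of the form

$$M(x)=\frac{He(x)+s}{q}-u(x),$$

where the $k\times2k$ matrix $H$ and the vector $s$ have entries in $\{0,\dots,q-1\}$. Since $2^{d-1}\le8k^2$, we have

$$\|M(x)-M(x')\|\le n^3\|x-x'\|,\qquad\|M(x)\|\le n^4-3\qquad(x,x'\in[0,1]^n). \tag{3.2}$$

Let $Y=[-1,1]^k\cap q^{-1}\mathbb Z^k$. A *test* is a probabilistic procedure which chooses a target $y^*\in Y$, then receives a substitution, and finally accepts or rejects.

**Lemma 3.1** *Let a test run in time $T$ and have the following properties.*

*(i) For every rule assigning to each $y\in Y$ a substitution $M_y$ with $y\in M_y(\{0,1\}^n)$, the test accepts $M_{y^*}$ with probability at least $0.65$.*

*(ii) The test accepts every fixed substitution with probability at most $1/8$.*

*Then $\mathrm{LWE}(k,\ell)$ is solvable in time polynomial in $n$ and $T$.*

**Proof.** Regard $A$ as an integer matrix. The Hermite normal form algorithm [9] gives in polynomial time a unimodular matrix $U$ such that the last $k$ rows of $UA$ are zero. Let $H$ consist of the last $k$ rows of $U$, reduced modulo $q$. Let the test choose $y^*$, and put

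$$s=qy^*-Hb \bmod q.$$

Give the test the substitution $M$ defined by $H$ and $s$, and return its answer.

Consider the planted case with $\|e\|_\infty\le k$. Then $Hb\equiv He\pmod q$, so the vector $u=(He+s)/q-y^*$ is integer. Also $\|u\|_\infty\le2k^2+2<4k^2$. Hence some binary $x^*$ has $e(x^*)=e$ and $u(x^*)=u$, which means $M(x^*)=y^*$. By (i), we accept with probability at least $0.65-o(1)$.

In the uniform case, $Hb$ is uniform in $\mathbb Z_q^k$ for every $A$, because $U$ is invertible modulo $q$. Therefore $(H,s)$ is independent of all random choices of the test. By (ii), we accept with probability at most $1/8$. ∎

### 3.2 A single equation

**Lemma 3.2** *Suppose that (S) is solvable with $Q\le k\ell-4$ calls, and in time $T$ when the answers have size at most $n^3$. Then $\mathrm{LWE}(k,\ell)$ is solvable in time polynomial in $n$ and $T$. It suffices that the algorithm works for the sets $\{x\mid ax=\beta,\ \mathbf 0\le x\le\mathbf 1\}$ with $a$ given explicitly and $\beta$ hidden.*

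**Proof.** The test chooses $y^*$ uniformly in $\{0,1/q,\dots,(q-1)/q\}^k$. Put $\omega=(q,q^2,\dots,q^k)$, so that $\omega y^*$ is uniform in $\{0,\dots,q^k-1\}$. Given $M$, run the algorithm, for at most $T$ steps and $Q$ calls, on

$$K=\{x\in[0,1]^n\mid\omega M(x)=\omega y^*\}.$$

Let $a$ be the linear part of $\omega M$. This is a nonzero integer vector of size at most $n^3$. Answer a query outside the cube by a violated bound, and any other query outside $K$ by $a$ or $-a$. Accept as soon as a query or the output lies in $K$.

If $y^*$ has a binary preimage, then $K$ contains a binary point and the algorithm must find a point of $K$. This gives (i).

Now fix $M$ and the coins of the algorithm. The possible runs form a binary tree with fewer than $2^{Q+1}$ queries and outputs. Each of them lies in $K$ for at most one value of $\omega y^*$. So the test accepts with probability at most $2^{Q+1-k\ell}\le1/8$. This gives (ii), and Lemma 3.1 applies. ∎

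**Remark.** *Until the test accepts, its answers are also admissible for the set $\{x^*\}$, where $x^*$ is a binary preimage of $y^*$. Thus the bound holds as well for algorithms that are promised an integral polytope, as in [8].*

## 4 A nested convex function

The proof of Lemma 3.2 counts answers, each of which carries one bit. A function value may carry more bits than the whole target. We therefore construct a function that discloses its minimizer one scale at a time, whatever the precision of the answers.

### 4.1 One level

Let $r=\lfloor k/36\rfloor$. Let $G$ be an $r\times k$ matrix whose entries are independent centered Gaussians of variance $1/k$. Regard its rows as points $g_1,\dots,g_r$ of $\mathbb R^k$. Call $G$ *good* if all its singular values lie in $[2/3,4/3]$. By [4, Theorem II.13], they differ from 1 by at most $\sqrt{r/k}+t$ with probability at least $1-2\exp(-kt^2/2)$. Taking $t=1/6$, we see that $G$ is good with probability at least $1-2\exp(-k/72)$.

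Let $m=\sum_i\lambda_ig_i$ be the point of $\operatorname{conv}\{g_1,\dots,g_r\}$ nearest to the origin, written as a convex combination. Call $i$ *heavy* if $\lambda_i\ge1/(2r)$. Define

$$\psi(y)=\max_i\langle g_i,y\rangle+\tfrac12\|y\|^2 .$$

**Proposition 4.1** *We have $\psi(-m)=-\frac12\|m\|^2$ and*

$$\psi(y)\ge\psi(-m)+\tfrac12\|y+m\|^2\quad\text{for all }y. \tag{4.1}$$

*If $G$ is good, then $\|g_i\|\le4/3$ for all $i$, $\|m\|\le1/2$, and at least $r/16$ indices are heavy.*

**Proof.** We have $\psi(y)\ge\langle m,y\rangle+\frac12\|y\|^2=\frac12\|y+m\|^2-\frac12\|m\|^2$. Equality holds at $y=-m$, because $\langle g_i,m\rangle\ge\|m\|^2$ for all $i$. This proves the first statement.

If $G$ is good, then $\|g_i\|\le4/3$ and

$$\tfrac23\|\lambda\|\le\|m\|\le\Big\|\frac1r\sum_ig_i\Big\|\le\frac4{3\sqrt r}.$$

Thus $\|m\|\le1/2$ and $\|\lambda\|\le2/\sqrt r$. The heavy coefficients sum to at least $1/2$. By the Cauchy-Schwarz inequality there are at least $r/16$ of them. ∎

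### 4.2 Nesting the levels

Let $J=\lfloor\ell/(7\log k)\rfloor$, so that $J\ge2$ and $q\ge k^{7J}$. Put

$$\eta=k^{-2},\qquad\rho_j=\eta^{3(j-1)},\qquad\theta_j=16^{1-j},\qquad\Delta_j=\theta_j\eta^2\rho_j^2 .$$

Since $\Delta_J\ge k^{-14J}\ge q^{-2}$ and $\ell\le k$, we have

$$\sqrt k/q\le\rho_{J+1},\qquad n^{-8}\Delta_J\ge2^{-n}. \tag{4.2}$$

Take independent matrices $G_1,\dots,G_J$ as above, with rows $g_{ji}$ and nearest points $m_j$. Starting from $c_1=\mathbf 0$ and $v_1=0$, define

$$c_{j+1}=c_j-\rho_jm_j,\qquad\mu_j=v_j-\tfrac12\theta_j\rho_j^2\|m_j\|^2,\qquad v_{j+1}=\mu_j+\Delta_j/8 .$$

The *pieces* of level $j$ are the convex functions

$$\phi_{ji}(y)=v_j+\theta_j\Big(\rho_j\langle g_{ji},y-c_j\rangle+\tfrac12\|y-c_j\|^2\Big),\qquad i=1,\dots,r.$$

Let $\phi_j=\max_i\phi_{ji}$ and $\phi=\max_j\phi_j$. Note that $c_j$ and $v_j$ depend only on $G_1,\dots,G_{j-1}$. Proposition 4.1 gives $\phi_j(c_{j+1})=\mu_j$ and

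$$\phi_j(y)\ge\mu_j+\tfrac12\theta_j\|y-c_{j+1}\|^2. \tag{4.3}$$

Let $C_j=B(c_j,\rho_j)$ and $B_j=B(c_{j+1},\eta\rho_j)$.

**Proposition 4.2** *If all matrices are good, the following statements hold.*

*1) $C_1\supseteq B_1\supseteq C_2\supseteq\dots\supseteq B_J\supseteq C_{J+1}$.*

*2) If $y\notin B_j$, then $\phi_{j'}(y)\le\phi_j(y)-\Delta_j/4$ for all $j'>j$.*

*3) $\phi\le v_{J+1}$ on $C_{J+1}$, and $\phi\ge v_{J+1}+3\Delta_J/8$ outside $B_J$.*

**Proof.** 1) This follows from $\|m_j\|+\eta\le1$ and $\rho_{j+1}\le\eta\rho_j$.

2) Put $\delta=\|y-c_{j+1}\|$, so that $\delta>\eta\rho_j\ge\rho_{j+1}$. Then

$$\phi_{j+1}(y)\le v_{j+1}+2\theta_{j+1}\delta^2=\mu_j+\Delta_j/8+\theta_j\delta^2/8 .$$

Together with (4.3) and $\theta_j\delta^2\ge\Delta_j$, this gives $\phi_{j+1}(y)\le\phi_j(y)-\Delta_j/4$. By part 1, the argument can be repeated at all later levels.

3) The function $\phi_j$ is $3\theta_j\rho_j$-Lipschitz on $C_j$. Hence on $C_{j+1}$ it is at most $\mu_j+3\eta\Delta_j$. For $j<J$,

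$$\mu_{j+1}\ge\mu_j+\Delta_j/8-\eta^4\Delta_j\ge\mu_j+3\eta\Delta_j .$$

So the numbers $\mu_j$ increase, and on $C_{J+1}$ we get $\phi\le\mu_J+3\eta\Delta_J\le v_{J+1}$. The second statement follows from (4.3) with $j=J$. ∎

### 4.3 The test

Let $\mathcal A$ be an algorithm solving (F) or (V) in time $T$ with $Q$ calls, where

$$Q<(J-1)r/16\ \text{ for (F)},\qquad Q\le(J-1)rk/256\ \text{ for (V)}. \tag{4.4}$$

Put $P=T+2n$. To *round* a number $a$ to $P$ places means to replace it by $2^{-P}\lfloor2^Pa+\tau\rfloor$, where the shift $\tau$ is uniform in $[0,1)$. The error is less than $2^{-P}$. Every rounding uses its own independent shift.

We first describe the test with exact real numbers. Subsection 4.6 removes them.

**Algorithm 4.1** TEST

**1.** Draw $G_1,\dots,G_J$. Obtain $y^*$ by rounding the components of $c_{J+1}$ to $\ell$ places. If $y^*\notin Y$, set $y^*:=\mathbf 0$. Receive a substitution $M$.

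**2.** Run $\mathcal A$ for at most $T$ steps and $Q$ calls. Treat its output as a last query which needs no answer. For each query $z$, with precision $p$:

- **if** $\|M(z)-y^*\|\le2\eta\rho_J$ **then** accept and stop;
- **else** round all numbers $n^{-7}\phi_{ji}(M(z))$ to $P$ places. *Select* the piece with the largest rounded value, breaking ties lexicographically. Return this value. For (F), also return the gradient of the selected function $n^{-7}\phi_{ji}\circ M$ at $z$, rounded to $P$ places. Truncate the answer to $p+n$ places.

**3.** Reject.

Suppose that all matrices are good. Then $y^*\in C_{J+1}\subseteq C_1$ by (4.2). Since $\|m_J\|+3\eta\le1$, we obtain

$$B_J\subseteq B(y^*,2\eta\rho_J)\subseteq C_J\subseteq B_{J-1}. \tag{4.5}$$

### 4.4 The case when the target has a binary preimage

**Lemma 4.1** *In the situation of Lemma 3.1(i), the* TEST *accepts with probability at least $2/3-o(1)$.*

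**Proof.** All matrices are good with probability $1-o(1)$. Fix such matrices and the shifts. This fixes $y^*$, $M$, and a binary point $x^*$ with $M(x^*)=y^*$. On the cube define

$$f(x)=n^{-7}\max\Big\{\phi(M(x)),\ v_{J+1}+\frac{\Delta_J}{n}\|x-x^*\|\Big\}.$$

We check that $f\in\mathcal F_n$. The function is convex. By (3.2) and $\|c_j\|\le1$, the gradient of every piece has norm at most $n^4$ on the image of the cube. Hence $f$ is 1-Lipschitz. Proposition 4.2(3) gives $f(x^*)=n^{-7}v_{J+1}$. This has absolute value at most 1, since $|v_{j+1}-v_j|\le\theta_j/4$. Finally, (2.1) follows from (4.2).

Consider a query $z$ at which the test does not stop. Then $M(z)\notin B_J$ by (4.5). Since $\|z-x^*\|/n\le3/8$, Proposition 4.2(3) gives $f(z)=n^{-7}\phi(M(z))$. So the returned value has error at most $2^{-P}+2^{-p-n}\le2^{-p}$.

The selected function is convex, lies below $f$, and is at least $f(z)-2^{1-P}$ at $z$. Therefore the returned gradient satisfies the first-order inequality on the cube with error at most

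$$2^{1-P}+n(2^{-P}+2^{-p-n})\le2^{-p}.$$

Thus, until the test accepts, $\mathcal A$ receives admissible answers for $f$. With probability at least $2/3$, either the test accepts at some call or $\mathcal A$ outputs $x^*$. In the latter case the test accepts too. ∎

### 4.5 The case when the substitution is fixed

**Lemma 4.2** *The* TEST *accepts a fixed substitution with probability $o(1)$, uniformly over all substitutions.*

**Proof.** Fix $M$, the coins of $\mathcal A$, and the shifts used in step 2, indexed by the call and by the piece or gradient component. Only the matrices remain relevant. Let $\sigma=0$ for (F) and $\sigma=\lfloor k/16\rfloor$ for (V).

A *script* is a tuple $(j,i,t,I)$ with $j<J$, $i\le r$, $t\le Q+1$, $I\subseteq\{1,\dots,t-1\}$ and $|I|\le\sigma$. Since $Q+2\le k^3$, there are at most $k^{5+3\sigma}$ scripts.

A script defines a modified run of $\mathcal A$ up to its $t$-th query $z_t$. At the calls in $I$ we select the piece $(j,i)$. At every other call we select, by the rule of step 2, among the remaining pieces of levels $1,\dots,j$. We make no check for acceptance in this run. Call the script *successful* if $z_t$ exists and $g_{ji}$ is within distance $1/k$ of

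$$\operatorname{span}\big(\{M(z_t)-c_j\}\cup\{g_{ji'}\mid i'\ne i\}\big). \tag{4.6}$$

*A fixed script is successful with probability at most $k^{-k/4}$.* Condition on $G_1,\dots,G_{j-1}$ and on the other rows of $G_j$. This fixes $c_j$, $v_j$, and all pieces used in the run except $(j,i)$. The run then depends on $g_{ji}$ only through at most $\sigma$ inner products $\langle g_{ji},M(z)-c_j\rangle$. Each of their directions is determined by the earlier inner products. For (F) there are none, since $I$ is empty.

Condition on these inner products one after another. By rotational invariance, the component of $g_{ji}$ orthogonal to the measured directions remains a centered Gaussian vector with variance $1/k$ in each such direction. Let $V$ be spanned by the measured directions and the subspace (4.6). It is now fixed, and $\dim V\le\sigma+r<k/2$. So the projection of $g_{ji}$ onto $V^\perp$ has at least $k/2$ independent coordinates. Each lies in $[-1/k,1/k]$ with probability at most $k^{-1/2}$. This proves the claim.

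*If all matrices are good and the test accepts, then some script is successful.* By Proposition 4.1, the levels $j<J$ contain at least $(J-1)r/16$ pieces with heavy index. By (4.4), one of them, say $(j,i)$, is selected at most $\sigma$ times.

By (4.5), some query is mapped into $B_{J-1}\subseteq B_j$. Let $z_t$ be the first query mapped into $B_j$, and let $I$ be the set of earlier calls at which $(j,i)$ was selected. At each earlier call, Proposition 4.2(2) and (4.2) show that the scaled values of all pieces of later levels are at least $2^{-n}$ below that of the best piece of level $j$. Rounding cannot close this gap, so none of those pieces is selected. Hence the script $(j,i,t,I)$ reproduces the actual run up to $z_t$.

Write $m_j=\sum_{i'}\lambda_{i'}g_{ji'}$. The condition $M(z_t)\in B_j$ means that

$$\Big\|\frac{M(z_t)-c_j}{\rho_j}+\sum_{i'}\lambda_{i'}g_{ji'}\Big\|\le\eta .$$

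Dividing by $\lambda_i\ge1/(2r)$, we see that $g_{ji}$ is within $2r\eta\le1/k$ of (4.6). So the script is successful.

Altogether, the test accepts with probability at most

$$2J\exp(-k/72)+k^{5+3k/16-k/4}=o(1).$$

∎

### 4.6 Sizes of the numbers

**Proposition 4.3** *A probabilistic Turing machine can simulate the* TEST *in time polynomial in $n$ and $T$, so that the target and the outcome agree with those of the exact procedure with probability $1-o(1)$.*

**Proof.** We may assume that the matrices are good. Gaussians and shifts can be generated to $O(P)$ places in polynomial time, with total failure probability $o(1)$. If the rows of a matrix move by at most a small $\delta$, then $\psi$ changes by at most $\delta$ on the unit ball. By (4.1), the nearest point then moves by at most $2\sqrt\delta$. For rational rows, the ellipsoid method [6] computes this point to $O(P)$ places in polynomial time.

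All other quantities are given by the explicit formulas of Subsection 4.2. So every number to be rounded can be computed with error at most $2^{-2P}$. Its shift is independent of the preceding run. Hence, if the two runs have agreed so far, this rounding differs with probability $O(2^{-P})$. There are at most $n^6$ roundings. Selection and acceptance depend only on rounded numbers and rational data. ∎

## 5 Lower bounds

**Theorem 5.1** *There is an absolute constant $\kappa>0$ with the following property. Let $k$ be sufficiently large, $14\log k\le\ell\le k$, and $n=3k\lceil\log(8k^2)\rceil$. Suppose that an algorithm with a given time bound $T$ does one of the following in dimension $n$:*

*1) solves (S) with at most $k\ell-4$ calls, where $T$ refers to answers of size at most $n^3$;*

*2) solves (F) with at most $\kappa k\ell/\log k$ calls;*

*3) solves (V) with at most $\kappa k^2\ell/\log k$ calls.*

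*Then $\mathrm{LWE}(k,\ell)$ is solvable in time polynomial in $n$ and $T$.*

**Proof.** Part 1 is Lemma 3.2. For parts 2 and 3, note that $(J-1)r=\Omega(k\ell/\log k)$. So (4.4) holds if $\kappa$ is small. By Lemmas 4.1 and 4.2 and Proposition 4.3, the simulated TEST has properties (i) and (ii). Now apply Lemma 3.1. ∎

**Corollary 5.1** *Under $H(\alpha)$, no polynomial algorithm solves (S) or (F) with $O(n^{1+\alpha}/\log^3n)$ calls, or (V) with $O(n^{2+\alpha}/\log^4n)$ calls. If $H(\alpha)$ holds for all $\alpha\in(0,1)$, then for every $\varepsilon>0$ no polynomial algorithm solves (S) or (F) with $O(n^{2-\varepsilon})$ calls, or (V) with $O(n^{3-\varepsilon})$ calls.*

**Proof.** Take $\ell=\lceil k^\alpha\rceil$. Since $n=\Theta(k\log k)$ and $\alpha<1$, the first two bounds are $o(k\ell/\log k)$ and $o(k^2\ell/\log k)$, respectively. Theorem 5.1 would then contradict $H(\alpha)$. For the second statement choose $\alpha>1-\varepsilon$. ∎

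**Remark.** *The exponents correspond in the other direction too. By Subsection 2.2, a polynomial $2^{O(n^\alpha)}$-approximation algorithm for shortest vectors gives $O(n^{1+\alpha})$ calls for (S) and (F), and $O(n^{2+\alpha})$ calls for (V), with polynomially many operations. So each task lies between two lattice problems with the same exponent $\alpha$, up to logarithmic factors. We do not claim that these two lattice problems are equivalent.*

For (S), the logarithmic losses disappear if subset sum is used in place of LWE.

**Corollary 5.2** *Suppose that a polynomial algorithm solves (S) in dimension $N+\lceil\log(N+1)\rceil$ with $Q$ calls, where $Q$ is polynomial in $N$. Put $q=2^{Q+4}$. Then a polynomial algorithm, given any $a\in\mathbb Z_q^N$, accepts every subset sum of $a$ modulo $q$ with probability at least $2/3$, and accepts a uniform residue with probability at most $1/8$.*

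**Proof.** Represent residues by $0,\dots,q-1$. Given a residue $b$, choose a uniform residue $\beta$ and put $s=\beta-b\bmod q$. Run the algorithm as in Lemma 3.2 on the equation $ax+s-qu=\beta$, where $u$ is written with $\lceil\log(N+1)\rceil$ binary variables. If $b$ is a subset sum, this equation has a binary solution. If $b$ is uniform, then $s$ is independent of $\beta$. In that case the algorithm meets a solution with probability at most $2^{Q+1}/q=1/8$. ∎

The method of Lagarias and Odlyzko [11], combined with polynomial-time block reduction, solves random subset sums whose numbers have on the order of $N^2\log\log N/\log N$ bits. This is also the order of Jiang's bound. Any asymptotic improvement of that bound would therefore give a polynomial distinguisher for subset sums with asymptotically shorter numbers.

Our lower bounds concern oracle access to general convex sets and functions. They do not restrict algorithms for explicit systems such as the one in [3], and the hard functions are not claimed to be submodular. For submodular minimization, Jiang [8] uses slightly fewer than $n^3$ values. Under the assumptions of Corollary 5.1, a polynomial method with $O(n^{3-\varepsilon})$ values has to use more about the Lovász extension than its convexity and the existence of a binary minimizer.
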